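# From an Empty Start, the Optimal Cost of Nonstationary Inventory Control Is Easier to Estimate Than to Attain

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a retailer who wants to know her optimal expected cost need as much data as one who wants to attain it? We study the $T$-period backlog model with independent, nonstationary demands in $[0,1]$, unit costs bounded above and away from zero, and no lead time or ordering cost. Learning an $\varepsilon$-optimal policy from an empty start is known to take order $T^3\varepsilon^{-2}$ samples in the worst case.

For $\varepsilon\le1$ and large $T$, we determine how many samples are needed to estimate the optimal cost within $\varepsilon$ from initial stock $x\in[0,1]$. If the per-period sample sizes are deterministic, the answer is $\Theta\big((x^2+1/\log T)\,T^3\varepsilon^{-2}\big)$. If they may be drawn at random before any data is seen, the answer is $(T^2+x^2T^3)\,\varepsilon^{-2}$, up to constants and a factor $\log^5T$ on the first term. From an empty start, therefore, the optimal cost can be estimated, and a given base-stock policy tested for near-optimality, with almost $T$ times less data than policy learning requires.

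**Keywords:** inventory control, sample complexity, optimal value estimation, multilevel Monte Carlo, nonsmooth functionals

## 1. Introduction

We consider a retailer who manages stock over $T$ periods and knows each period's demand only through samples. She may want a replenishment policy. She may instead want a single number, the least expected cost that any policy can achieve. This number tells her whether a product is worth carrying and whether her current policy is worth replacing.

The two goals meet in *Provably Sample-Efficient Inventory Control* (Qin et al., 2023). Its algorithm finds a policy by estimating optimal values. Its lower-bound argument shows that an optimal value is hard to estimate and then transfers the conclusion to policies. Two features of that paper motivate ours. Its hard instance begins with stock on hand, and its protocol lets the number of samples $N_t$ vary with the period, although the algorithm makes little use of this freedom. We ask:

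1. Without inherited stock, does estimating the optimal cost take as many samples as attaining it?
2. Does the answer depend on how the sample sizes $N_1,\dots,N_T$ are chosen?

### 1.1. Our Approach and Main Contributions

Under the assumptions of Section 2.2, we prove the following.

- **Random sample sizes.** $O\big((T^2\log^5T+x^2T^3)\varepsilon^{-2}\big)$ samples suffice (Theorem 8). Even adaptive sampling needs $\Omega\big((T^2+x^2T^3)\varepsilon^{-2}\big)$ (Theorem 2).
- **Deterministic sample sizes.** The sample complexity is $\Theta\big((x^2+1/\log T)T^3\varepsilon^{-2}\big)$, with no logarithmic gap (Theorems 2 and 9).
- **Auditing.** From an empty start, $O(T^2\varepsilon^{-2}\log^5T)$ samples, allocated at random, distinguish whether a given base-stock policy has optimality gap at most $\varepsilon$ or at least $2\varepsilon$ (Corollary 10).

We assume no density, margin condition or lower bound on mean demand. The difficulty is carry-over. It makes the optimal cost a $T$-fold nested nonsmooth function of the demand laws, and stock may linger for order $T$ periods.

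We use two structural facts. First, if time is measured by cumulative mean demand, the error of the empirical dynamic program is local, and a stretch of $m$ periods contributes only order $\sqrt{m/n}$ at sample size $n$. Second, given a pilot solution, the remaining uncertainty about its optimality gap reduces to at most one unknown mean per period.

### 1.2. Related Works

Sample-based multistage inventory control goes back to Levi et al. (2007). Xie et al. (2026) learn a policy from $O(T^3\varepsilon^{-2})$ samples in total. Qin et al. (2026, Theorem 1) prove the matching lower bound for an empty start, unit costs equal to one, even $T\ge4$ and $\varepsilon\le T/128$, allowing adaptive sampling.

Qin et al. (2026) is the closest work on value estimation. That paper and Han et al. (2026) show that under stationary demand, estimating the value can be *harder* than learning a policy. We obtain the opposite separation. For nonstationary demand, the best previous upper bound we know is $O(T^3\varepsilon^{-2})$.

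| Task | Demand | Sample sizes | Total samples | Reference |
|---|---|---|---|---|
| Policy, $x=0$ | nonstationary | any | $\Theta(T^3\varepsilon^{-2})$ | Xie et al.; Qin et al. (2026) |
| Value, $x=0$ | stationary | pooled | $O(T^2\varepsilon^{-2})$ | Qin et al. (2026) |
| Value | nonstationary | deterministic | $O(T^3\varepsilon^{-2})$, tight at $x=1$ | Qin et al. (2026) |
| Value | nonstationary | deterministic | $\Theta((x^2+1/\log T)T^3\varepsilon^{-2})$ | This work |
| Value | nonstationary | random or adaptive | $\tilde\Theta((T^2+x^2T^3)\varepsilon^{-2})$ | This work |

*Table 1: Sample complexity at constant confidence. The stationary row also assumes time-homogeneous costs.*

Without carry-over, the optimal cost is a sum of newsvendor values, and both of our savings have known analogues. Multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) accelerates nested expectations (Giles and Goda, 2019; Syed and Wang, 2023). Approximation and moment matching yield logarithmic gains for $\ell_1$-type functionals (Lepski et al., 1999; Cai and Low, 2011). We borrow both ideas. Value estimation has also been shown to be cheaper than learning in contextual bandits (Kong et al., 2020), and by a logarithmic factor in optimal stopping (arXiv:2612.47818).

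Following one unit of stock through time is classical (Glasserman and Tayur, 1995; Muharremoglu and Tsitsiklis, 2008). Han et al. (2026) also express policy gaps through marginal costs. Lemma 6 combines Fourier truncation, as in Zhou and Li (2019), with a classical interpolation formula for band-limited functions (Boas, 1954, Chapter 11).

## 2. Model, Data, and Structural Results

### 2.1. Notations

Write $[T]=\{1,\dots,T\}$, $v^\pm=\max\{\pm v,0\}$ and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For a set, $|\cdot|$ denotes cardinality or Lebesgue measure. Logarithms are natural unless indicated.

Fix $\kappa\in(0,1]$. The constants $c,C>0$, and those hidden in $\lesssim$, $O$, $\Omega$ and $\Theta$, depend only on $\kappa$. **Throughout, $\varepsilon\in(0,1]$, $x\in[0,1]$, and $T$ exceeds a constant depending only on $\kappa$.**

### 2.2. Learning Protocol

The initial stock is $x_1=x$. In period $t$ the retailer raises her stock to $y_t\ge x_t$ at no charge. She pays $h_t(y_t-D_t)^++p_t(D_t-y_t)^+$ and carries over $x_{t+1}=y_t-D_t$.

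The costs $h_t,p_t\in[\kappa,1]$ are known. The demands $D_t\in[0,1]$ are independent, with unknown distribution functions $F_t$ and means $\mu_t$. With $V^*_{T+1}=0$, the Bellman equations are
$$U_t(y)=\mathbb E\big[h_t(y-D_t)^++p_t(D_t-y)^++V^*_{t+1}(y-D_t)\big],\qquad V_t^*(z)=\min_{y\ge z}U_t(y).$$
A base-stock policy $S\in[0,1]^T$ sets $y_t=\max\{x_t,S_t\}$. Its expected cost is $V^S_1$, and its gap is $\Delta(S)=V_1^S(0)-V_1^*(0)$.

An estimator receives $N_t$ independent samples of each $D_t$ and may use internal randomness. It has *budget* $N$ if $\sum_tN_t\le N$ always. We distinguish three designs:

- *fixed*, where $(N_t)$ is deterministic;
- *randomized*, where $(N_t)$ is drawn before any data is seen;
- *adaptive*, where each request may depend on earlier samples.

The estimator is *$\varepsilon$-accurate* if, for all demand laws, its output is within $\varepsilon$ of $V_1^*(x)$ with probability at least $3/4$.

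### 2.3. Marginal Costs with Complete Demand Information

Let $u_t$ be the right derivative of $U_t$ on $[0,1]$, with $u_{T+1}=0$. Define
$$g_t(y)=(h_t+p_t)F_t(y)-p_t,\qquad P_tf(y)=\mathbb E[f(y-D_t)\mathbf 1\{D_t\le y\}],$$
$$P_{t,s}=P_t\cdots P_{s-1},\qquad K_t=\{y\in[0,1]:F_t(y)\le1-\kappa/4\},$$
where $P_{t,t}$ is the identity.

A *unit started at* $(t,y)$ has position $Y_s=y-D_t-\dots-D_{s-1}$ in period $s\ge t$. It is *alive* while $Y_s\ge0$. Let $\tau_t(y)$ count the periods in $[t,T]$ in which it is alive, and let $\nu$ count those with $Y_s\in K_s$. Put $\xi_s=h_s$ if $Y_{s+1}\ge0$, and $\xi_s=-p_s$ otherwise.

For a base-stock policy $S$, define
$$G^S_t(y)=\sum_{s=t}^T\xi_s\mathbf 1\{Y_r\ge S_r\text{ for all }t<r\le s\},\qquad 
\psi^S_t(y,v)=\begin{cases}v^+,&y<S_t,\\ v^-,&y\ge S_t.\end{cases}$$
Let $\lambda_t^S(y)=\mathbb P(x_t\le y)$ under $S$ from an empty start.

**Lemma 1.**

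(a) *The function $u_t$ is nondecreasing and satisfies $u_t=g_t+P_tu_{t+1}^+\ge-1$. The levels $S_t^*=\min\{y\in[0,1]:u_t(y)\ge0\}$ are optimal, and*
$$V_1^*(x)=\sum_tp_t\mu_t-\sum_t\int_0^1u_t^-+\int_0^xu_1^+.\tag{1}$$

(b) *$\mathbb EG_t^S(y)\le u_t(y)$, with equality for $S=S^*$. In particular, $u_t(y)\le\mathbb E\tau_t(y)\le T$.*

(c) *$g_t>\kappa/2$ outside $K_t$, $|K_t|\le4\mu_t/\kappa$, and $\mathbb P(\nu>j)\le(1-\kappa/4)^j$.*

(d) *$\mathbb E\tau_t(y)\lesssim1+u_t^+(y)$.*

(e) *$\Delta(S)=\sum_t\int_0^1\psi_t^S(y,u_t(y))\lambda_t^S(y)\,dy$.*

## 3. Sample Complexity Lower Bounds

**Theorem 2.** *Every $\varepsilon$-accurate estimator, even with an adaptive design, has budget $N\gtrsim(T^2+x^2T^3)\varepsilon^{-2}$. With a fixed design, $N\gtrsim(x^2+1/\log T)\,T^3\varepsilon^{-2}$.*

The $x^2T^3$ term comes from rescaling the inherited-stock instance of Qin et al. (2023, 2026). The $T^3/\log T$ term comes from many nearly tied newsvendor problems, placed in the periods where the design takes few samples. A randomized design does not reveal which periods those are.

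## 4. Provably Sample Efficient Estimators

### 4.1. Additional Notations

Both estimators first spend $T$ samples per period on a partition of $[T]$ into consecutive *blocks* $B_1,\dots,B_M$. They scan the periods in order and close a block once its empirical means add up to at least one. Set $B_b=\emptyset$ for $b\notin[M]$.

Call the partition *balanced* if $\sum_{t\in B_b}\mu_t\le3$ for all $b$, and $\sum_{t\in B_b}\mu_t\ge1/2$ for all $b<M$.

**Lemma 3.** *The partition is balanced with probability at least $1-T^2e^{-T/6}$. For a balanced partition, $\sum_{t\in B_b}|K_t|\le12/\kappa$, and for all $k\ge0$,*
$$\mathbb P(\text{some unit started in }B_b\text{ or earlier is alive in }B_{b+k})\le4e^{-k/4}.\tag{2}$$

In what follows we condition on a balanced partition. Put $J=\lceil100\log T\rceil$ and
$$W_b^-=B_b\cup\dots\cup B_{b+J},\qquad W_b=B_b\cup\dots\cup B_{b+2J},$$
$$m_b=|W_b|,\qquad A_b=\sum_{t\in B_b}\int_0^1u_t^-.$$
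Then $\sum_bm_b\le(2J+1)T$. For $k\ge J$, the probability in (2) is at most $4T^{-25}$.

A tilde marks a quantity computed with empirical laws $\tilde F_t$ in place of $F_t$. Thus $\tilde{\mathbb E}$ is expectation under their product, and $\tilde S$ is the empirical optimal policy. Let $\Delta_b$ be the part of the sum in Lemma 1(e), for $S=\tilde S$, that comes from $t\in B_b$.

### 4.2. Algorithm Overview

With $n$ samples per period, the plug-in value can be biased by order $1/\sqrt n$ in a constant fraction of the periods. These biases add up. Our estimators correct them in different ways.

**Random refinement (InvML).** We re-solve a random selection of windows with more data and extrapolate the observed changes.

Let $L=\lceil\log_2T\rceil$. Let $\mathcal D$ be the indexed family of intervals
$$Q_{k,i}=(i2^k,(i+2)2^k]\cap[T],\qquad 0\le k\le L,\quad 0\le i<T/2^k.$$
Given a block $b$, choose $k$ with $2^{k-1}<m_b\le2^k$, and then $i$ with $\min W_b\in(i2^k,(i+1)2^k]$. The interval $Q(b)=Q_{k,i}$ contains $W_b$.

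> **Algorithm 1 (InvML).** Input: integers $n,n_x\ge T$.
>
> 1. Draw independent $\chi_{Q,l}\sim\mathrm{Bernoulli}(2^{-l})$ for $Q\in\mathcal D$ and $l\in[L]$. Let $l_t$ be the largest $l$ with $\chi_{Q,l}=1$ for some $Q\ni t$, or $0$ if there is none.
> 2. In period $t$, request three batches, of sizes $T$, $n_x$ and $2^{l_t}n$. Compute the blocks from the first and $\tilde u_1$ from the second.
> 3. From the third batch, compute $\tilde\mu_t$ using the first $n$ samples. Let $\tilde A_{b,l}$ be the plug-in value of $A_b$ that uses the first $2^ln$ samples in $W_b$ and the first $n$ elsewhere.
> 4. Return
> $$\sum_tp_t\tilde\mu_t+\int_0^x\tilde u_1^+-\sum_b\Big[\tilde A_{b,0}+\sum_{l=1}^L2^l\chi_{Q(b),l}\,(\tilde A_{b,l}-\tilde A_{b,l-1})\Big].$$

Every term with a nonzero coefficient uses only requested samples.

**Signed jitter (InvSJ).** A fixed design has no randomly refined windows. Instead we simulate the pilot policy $\tilde S$ and subtract an estimate of its gap. We approximate each $\Delta_b$ by a Lipschitz function of a vector of means. We then evaluate that function at one randomly perturbed point and multiply by a signed weight. Section 4.4 gives the details.

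### 4.3. Analysis of the Plug-in Solution

The next lemma localizes the error of the empirical dynamic program. Both estimators rely on its square-root dependence on $m_b$.

**Lemma 4.** *Let $T\le n\le n'\le2Tn$. Suppose the empirical laws use $n'$ samples per period in $W_b$ and $n$ elsewhere. For $t\in B_b$ and $y\in[0,1]$,*
$$\|\tilde u_t(y)-u_t(y)\|_2\lesssim\sqrt{m_b(1+u_t^+(y))/n'}.\tag{3}$$
*Moreover, $\|\tilde A_b-A_b\|_2\lesssim\sqrt{m_b/n'}$ and $\mathbb E\Delta_b\lesssim\sqrt{m_b/n'}$.*

The following lemma shows that good policies are cheap to evaluate by simulation.

**Lemma 5.** *The realized total cost $Z$ of any base-stock policy $S\in[0,1]^T$ from an empty start satisfies*
$$\operatorname{Var}Z\lesssim T\log T\,(\log T+\Delta(S)).$$

### 4.4. Construction and Analysis of InvSJ

We begin with a general estimator whose constants do not depend on the dimension. For bandwidths $\Omega_r>0$, write $|v|_\Omega=\sum_r\Omega_r|v_r|$.

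**Lemma 6.** *Let $X^1,\dots,X^n$ be independent copies of a bounded vector $X\in\mathbb R^d$ with mean $\vartheta$, where $|\vartheta|_\Omega^2\le n$. From these samples and $\Omega$ one can generate a weight $\Upsilon\in\mathbb R$ and a point $\Xi\in\mathbb R^d$ with the following property. For every $f:\mathbb R^d\to[0,R]$ satisfying $|f(v)-f(v')|\le\sum_r\Lambda_r|v_r-v_r'|$,*
$$\big|\mathbb E[\Upsilon f(\Xi)]-f(\vartheta)\big|\lesssim\sum_r\frac{\Lambda_r}{\Omega_r}+\frac{R|\vartheta|_\Omega^2}{n},\qquad \mathbb E[\Upsilon^2f(\Xi)^2]\le R^2e^{\mathbb E|X|_\Omega^2/n}.$$

InvSJ uses three batches of $n\ge T$ demand trajectories, called the *pilot*, *model* and *correction* batches. Tildes now refer to the pilot batch and hats to the model batch. Put
$$H=T^{1/100},\qquad\gamma=\sqrt{\log T/n},\qquad\beta=5H^2\gamma\le T^{-0.47}.$$
Call $b$ *short* if $m_b\le H$. Fix a short $b$, and let $e$ be the last period of $W_b^-$. The objects below depend on $b$.

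**Anchors.** For $s\in W_b^-$, let
$$a_s=\min\{y\in[0,1]:\tilde u_s(y)\ge-\beta\},\qquad I_s=\{y\in[a_s,1]:\tilde u_s(y)\le\kappa/4\}.$$
Put $a_{e+1}=0$ and $\mathcal C=\{s\in W_b^-:I_s\ne\emptyset\}$. A unit started at $(s,y)$ is *active at* $r$ if $Y_{r'}\ge a_{r'}$ for all $s<r'\le r$. Define
$$G_s(y)=\sum_{r=s}^e\xi_r\mathbf 1\{\text{active at }r\}+\tilde u_{e+1}^+(Y_{e+1})\mathbf 1\{\text{active at }e+1\}.$$
The unknown means are $\theta_s^*=\mathbb EG_s(a_s)$ for $s\in\mathcal C$, with the pilot held fixed.

**Companions.** Given a *main* unit started at $(s,y)$ with $y\in I_s$, launch a *companion* unit at $(s,a_s)$, driven by the same demands. Suppose the current companion first becomes inactive at $r\le e$. If the main unit is active at $r$ and $Y_r\in I_r$, launch a new companion at $(r,a_r)$. Otherwise launch no more.

Let $\mathcal R$ be the set of launch periods. For $\theta\in\mathbb R^{\mathcal C}$, put
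$$\Phi_s(y;\theta)=G_s(y)+\sum_{r\in\mathcal R}\big(\theta_r-G_r(a_r)\big).$$

**The local model.** Let $\hat w_s(y;\theta)$ be the average of $\Phi_s(y;\theta)$ over the model batch. Let $\hat\lambda_t$ be the empirical version of $\lambda_t^{\tilde S}$ on those trajectories. Set $\hat o_e=0$ and
$$\hat o_s=\hat P_s\Big[\mathbf 1_{[a_{s+1},1]}\max\{\hat o_{s+1},\mathbf 1_{I_{s+1}}\hat w_{s+1}^-\}\Big],\tag{4}$$
$$f_b(\theta)=\min\Big\{\frac{12\beta}\kappa,\ \sum_{t\in B_b}\int_{I_t}\psi_t^{\tilde S}\big(y,\hat w_t(y;\theta)+\hat o_t(y;\theta)\big)\hat\lambda_t(y)\,dy\Big\}.$$

**Bandwidths.** Define
$$\Gamma_j=\sum_{i\ge0}e^{-i/16}|B_j\cup\dots\cup B_{j+i}|.$$
Then $\sum_{j=1}^M\Gamma_j\le T\sum_{i\ge0}(i+1)e^{-i/16}\lesssim T$. For $r\in\mathcal C\cap B_{b+k}$, put
$$\Omega_r=\frac{c_0\sqrt{n\log T}\,e^{-k/16}}{\Gamma_{b+k}},\qquad\theta_r^0=\tilde u_r(a_r),\qquad X_r=G_r(a_r)-\theta_r^0,$$
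where $c_0=c_0(\kappa)>0$ is small enough.

> **Algorithm 2 (InvSJ).** Input: an integer $n\ge T$.
>
> 1. Take $T+3n$ samples per period. Compute the blocks, $\tilde u$ and $\tilde S$.
> 2. From the model batch, compute the average cost $\bar Z$ of $\tilde S$ from an empty start. Compute $f_b$ for each short $b$.
> 3. For each short $b$, evaluate $X$ on the correction trajectories and generate $(\Upsilon_b,\Xi_b)$ by Lemma 6. Use independent randomness for different blocks.
> 4. Return $\displaystyle\bar Z-\sum_{b\text{ short}}\Upsilon_bf_b(\theta^0+\Xi_b)+\int_0^x\tilde u_1^+$.

**Proposition 7.** *There is an event $\mathcal E$, determined by the pilot and of probability at least $1-3/T$, on which the following hold for every short $b$. Expectations are conditional on the pilot.*

(a) *$\mathbb E|f_b(\theta^*)-\Delta_b|\lesssim T^{-1/5}n^{-1/2}$.*

(b) *The function $f_b$ has coordinatewise Lipschitz constants $\Lambda_r$ with $\mathbb E\sum_{r\in\mathcal C\cap B_{b+k}}\Lambda_r\lesssim e^{-k/8}$.*

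(c) *$\mathbb E|X|_\Omega^2\le\frac14n\log T$ and $|\mathbb EX|_\Omega^2\le nT^{-0.9}$.*

### 4.5. Complexity Results

**Theorem 8.** *There is a randomized design with budget $O\big((T^2\log^5T+x^2T^3)\varepsilon^{-2}\big)$ under which InvML estimates $V_1^*(x)$ within $\varepsilon$ with probability at least $0.9$.*

**Theorem 9.** *With probability at least $0.9$, InvSJ has error $O\big(Tn^{-1/2}(x+1/\sqrt{\log T})\big)$. Hence a fixed design with equal sample sizes and budget $O\big((x^2+1/\log T)T^3\varepsilon^{-2}\big)$ admits an $\varepsilon$-accurate estimator.*

**Corollary 10.** *Given $S\in[0,1]^T$, a randomized design with budget $O(T^2\varepsilon^{-2}\log^5T)$ distinguishes $\Delta(S)\le\varepsilon$ from $\Delta(S)\ge2\varepsilon$ with probability at least $3/4$.*

**Remark 11.** The $T^2\varepsilon^{-2}$ lower bound uses an instance with a single unknown parameter. Up to logarithms, valuing an initially empty system with $T$ unrelated demand laws is therefore no harder than valuing that instance. Under randomized designs, inherited stock becomes the dominant difficulty at $x\approx T^{-1/2}$, again up to logarithms. Under fixed designs this happens at $x\approx(\log T)^{-1/2}$.

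## 5. Conclusion

In the nonstationary backlog model with an empty start, estimating the optimal cost takes fewer samples than attaining it. The saving is of order $\log T$ with deterministic sample sizes, and nearly $T$ with random ones. We have not determined the exact logarithmic factor for randomized designs, and we have not optimized the dependence on $\kappa$ or the running time.

## Appendix A. Proof of Theorem 2

Steps 1 and 2 use the two-point method. Suppose two instances have values more than $2\varepsilon$ apart, and each sample has Kullback–Leibler divergence at most $\delta$ between them. The chain rule and Pinsker's inequality give $N\gtrsim1/\delta$ for every adaptive design. For Bernoulli parameters $q$ and $q'$ we may take $\delta=(q-q')^2/(q(1-q))$.

**Step 1: $N\gtrsim T^2\varepsilon^{-2}$.** Let $D_1=1$, and let $D_t\sim\mathrm{Bernoulli}(q)$ for $t\ge2$, with $q\le\kappa/2$. The levels $(1,0,\dots,0)$ attain every single-period minimum. Hence $V_1^*(x)=q\sum_{t\ge2}p_t$. Compare $q=\kappa/4$ with $q'=q+3\varepsilon/(\kappa(T-1))$.

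**Step 2: $N\gtrsim x^2T^3\varepsilon^{-2}$.** By Step 1 we may assume $x\ge T^{-1/2}$. Let $D_t\sim x\cdot\mathrm{Bernoulli}(q)$ with $q\in[1/T,2/T]$. Then $g_t\ge0$, so base stock zero is optimal and
$$V_1^*(x)=x\sum_t\big[h_t(1-q)^t+p_tq\big(1-(1-q)^{t-1}\big)\big].$$
The derivative in $q$ is at most $x(-cT^2+3T)$. Compare $q=1/T$ with $q'=q+C\varepsilon/(xT^2)$, which is at most $2/T$. The divergence per sample is $O(\varepsilon^2/(x^2T^3))$.

**Step 3: fixed designs need $N\gtrsim T^3/(\varepsilon^2\log T)$.** Put $n=\lceil\max\{8N/T,T\}\rceil$. There is a set $\mathcal T$ of at least $T/4$ even periods with $N_t\le n$. We may give the estimator exactly $n$ samples in each of them.

Set $D_t=1$ outside $\mathcal T$. For $t\in\mathcal T$, let $D_t\sim\mathrm{Bernoulli}(q_t+\rho z_t)$ with $z_t\in[-1,1]$, where
$$q_t=\frac{h_t}{h_t+p_t},\qquad k=2\lceil2\log T\rceil,\qquad\rho^2=\frac{\kappa k}{16en}.$$
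These laws are valid because $\rho\le\kappa/2$. Also $v_t:=q_t(1-q_t)\ge\kappa/4$. The odd periods clear all stock, so
$$V_1^*(x)=\sum_{t\in\mathcal T}\Big[\frac{h_tp_t}{h_t+p_t}+\frac\rho2\big((p_t-h_t)z_t-(p_t+h_t)|z_t|\big)\Big].$$

Draw the $z_t$ independently, either all from $\Pi_0$ or all from $\Pi_1$, the priors of Theorem 12. The two expected values differ by
$$\delta_V\gtrsim\rho T/k\gtrsim T/\sqrt{n\log T}.$$
Under either prior, the standard deviation of the value is at most $\rho\sqrt T=o(\delta_V)$.

Relative to $\mathrm{Bernoulli}(q_t)^{\otimes n}$, the likelihood of the period-$t$ data is
$$\sum_{A\subseteq[n]}(\rho z_t)^{|A|}\prod_{j\in A}\frac{D_t^j-q_t}{v_t}.$$
The summands are orthogonal, and the priors agree on moments up to order $k$. The squared $L^2$ distance between the two mixture likelihoods is therefore at most
$$4\sum_{j>k}\binom nj\Big(\frac{\rho^2}{v_t}\Big)^j\le4\sum_{j>k}\Big(\frac{en\rho^2}{jv_t}\Big)^j\le4\sum_{j>k}4^{-j}.$$
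Thus the two laws of the full data are within $T2^{-k}=o(1)$ in total variation.

If $\varepsilon<\delta_V/4$, an $\varepsilon$-accurate estimator would identify the prior with error $1/4+o(1)$, by Chebyshev's inequality. This is impossible, so $n\gtrsim T^2/(\varepsilon^2\log T)$. For large $T$ this lower bound exceeds $2T$, which forces $N\gtrsim Tn$. ∎

## Appendix B. Omitted Proofs from Sections 2 and 4

**Proof of Lemma 1.**

(a) By backward induction, $U_t$ is convex, with slope $-p_t$ on $(-\infty,0)$ and $u_t(1)>0$. Hence $V_t^*$ is constant on $(-\infty,0]$ and has right derivative $u_t^+$ on $[0,1]$. This gives the recursion and the optimal levels. Finally,
$$V_t^*(0)=U_t(0)-\int_0^1u_t^-=p_t\mu_t+V_{t+1}^*(0)-\int_0^1u_t^-,$$
which yields (1).

(b) The mean $w_t$ of $G_t^S$ satisfies $w_t=g_t+P_t(\mathbf 1_{[S_{t+1},1]}w_{t+1})$. Compare this with (a) by induction. Also $|G_t^S|\le\tau_t$.

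(c) Outside $K_t$, we have $g_t>h_t-(h_t+p_t)\kappa/4\ge\kappa/2$. The measure bound follows from $\mu_t=\int_0^1(1-F_t)$. A unit in $K_s$ dies in that period with probability at least $\kappa/4$.

(d) Since $u^+\ge u$, unrolling (a) gives
$$u_t(y)\ge\mathbb E\sum_s\xi_s\mathbf 1\{Y_s\ge0\}\ge\kappa(\mathbb E\tau_t(y)-1)-1.$$
The same argument applies to a truncated horizon with a nonnegative terminal marginal cost.

(e) Telescoping gives $\Delta(S)=\sum_t\mathbb E[U_t(x_t\vee S_t)-U_t(x_t\vee S_t^*)]$. The bracket equals
$$\int_0^1\mathbf 1\{y\ge x_t\}\,u_t(y)\big(\mathbf 1\{y<S_t\}-\mathbf 1\{u_t(y)<0\}\big)\,dy.\qquad∎$$

**Proof of Lemma 3.** By Chernoff's bounds, an interval of total mean below $1/2$ has empirical total at least $1$ with probability at most $e^{-T/6}$. An interval of total mean above $3$ has empirical total at most $2$ with probability at most $e^{-T/6}$. A union bound over intervals proves balance. Lemma 1(c) then bounds $\sum_t|K_t|$.

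For $k\ge1$, the event in (2) requires total demand at most $1$ in blocks $b+1,\dots,b+k-1$. Since $\mathbb Ee^{-D_t}\le e^{-\mu_t/2}$, this has probability at most $e\cdot e^{-(k-1)/4}\le4e^{-k/4}$. ∎

**Proof of Lemma 4.** Suppose $G$ depends only on periods having at least $k$ samples. Then
$$\mathbb E[\tilde{\mathbb E}G]=\mathbb EG,\qquad\|\tilde{\mathbb E}G-\mathbb EG\|_2\le\|G\|_2/\sqrt k.\tag{5}$$
To see this, choose $k$ samples in random order from each period and assemble $k$ independent trajectories. Given the data, the conditional mean of their average is $\tilde{\mathbb E}G$.

Call $s\ge\min B_b$ *near* if $s\in W_b^-$, and *far* otherwise. For a unit started at $(s,z)$, consider any $G=\sum_{r\ge s}G^{(r)}$ in which $G^{(r)}$ depends on $D_s,\dots,D_r$ and $|G^{(r)}|\le2\cdot\mathbf 1\{Y_r\ge0\}$. We claim
$$\|\tilde{\mathbb E}G-\mathbb EG\|_2\lesssim\begin{cases}\sqrt{m_b(1+u_s^+(z))/n'},&s\text{ near},\\ T^{3/2}/\sqrt{n'},&s\text{ far}.\end{cases}\tag{6}$$
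The far case follows from (5), $|G|\le2T$ and $n\ge n'/(2T)$. In the near case, the part of $G$ with $r\in W_b$ has second moment at most $4m_b\mathbb E\tau_s(z)$, which Lemma 1(d) controls. The rest has $L^2$ norm $O(T^{-11})$ by (2). Apply (5) to each part.

*Lower deviations.* Lemma 1(b), applied to the empirical model, gives $\tilde u_s(z)\ge\tilde{\mathbb E}G_s^{S^*}(z)$. Since $\mathbb EG_s^{S^*}(z)=u_s(z)$, the norm $\|(\tilde u_s(z)-u_s(z))^-\|_2$ obeys (6).

For real $v,\tilde v\ge-1$, checking signs gives
$$|\tilde v^--v^-|\le|\tilde v-v|/(1+v^+).\tag{7}$$
If $z\notin K_s$, then $\tilde u_s(z)<0$ requires $\tilde F_s(z)<1-\kappa/2$. Hoeffding's inequality gives
$$\mathbb P(\tilde u_s(z)<0)\le e^{-\kappa^2n/8}\qquad(z\notin K_s).\tag{8}$$
Let $\phi_s=(\tilde u_s^--u_s^-)^+$, which is nonzero only when $\tilde u_s<u_s$. Combining the preceding bounds,
$$\|\phi_s(z)\|_2\lesssim\eta_s\mathbf 1_{K_s}(z)+e^{-cn},$$
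where $\eta_s=\sqrt{m_b/n'}$ for near $s$ and $\eta_s=T^{3/2}/\sqrt{n'}$ for far $s$. Terms of size $T^2e^{-cn}$ are $O(1/\sqrt{n'})$, because $T\le n$ and $n'\le2n^2$.

*Upper deviations.* Write $u^+=u+u^-$ and unroll the recursion. This gives $u_t(y)=\mathbb EG$ for
$$G=\sum_{s\ge t}\xi_s\mathbf 1\{Y_s\ge0\}+\sum_{s>t}u_s^-(Y_s)\mathbf 1\{Y_s\ge0\}.$$
The same expansion in the empirical model gives
$$\tilde u_t(y)\le\tilde{\mathbb E}G+\sum_{s>t}\tilde P_{t,s}\phi_s(y).$$
The deviation of $\tilde{\mathbb E}G$ obeys (6).

The kernel $\tilde P_{t,s}$ uses periods before $s$, so it is independent of $\phi_s$. Put $q_s=P_{t,s}\mathbf 1_{K_s}(y)$. Minkowski's inequality conditional on the kernel, followed by (5), gives
$$\|\tilde P_{t,s}\phi_s(y)\|_2\lesssim\eta_s\big(q_s+\sqrt{q_s/T}\big)+e^{-cn}.$$
Here $\sum_sq_s\le\mathbb E\nu\lesssim1$, so $\sum_s\sqrt{q_s/T}\lesssim1$ by Cauchy–Schwarz. For far $s$, also $q_s\le4T^{-25}$. Summing over $s$ proves (3).

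*The two consequences.* On $K_t$, (3) and (7) give $\|\tilde u_t^--u_t^-\|_2\lesssim\sqrt{m_b/n'}$.

Next, $d=\psi_t^{\tilde S}(y,u_t(y))$ is either zero or equal to $|u_t|$, and in the latter case $|u_t|\le|\tilde u_t-u_t|$. If $u_t\le1$, use $d\le|\tilde u_t-u_t|$. If $u_t>1$, use $d\le(\tilde u_t-u_t)^2/u_t$. Since $m_b\le n'$, both cases give $\mathbb Ed\lesssim\sqrt{m_b/n'}$.

Integrate these bounds over the sets $K_t$, whose total measure over $B_b$ is $O(1)$. Outside $K_t$, both quantities vanish unless $\tilde u_t<0$, so (8) applies. ∎

**Proof of Lemma 5.** Fix a balanced partition, for example the greedy one formed from the true means. Let $Z_b\le|B_b|$ be the cost incurred in $B_b$. We have
$$y_t=\max_{s\le t}(S_s-D_s-\dots-D_{t-1}).$$
The term $s=t$ is nonnegative, so only living units matter.

Define $Z_b^\circ$ by keeping only the terms with $s$ in blocks $b-J,\dots,b$. By (2), $\mathbb P(Z_b\ne Z_b^\circ)\le4T^{-25}$. The variables $Z_b^\circ$ and $Z_{b'}^\circ$ are independent when $|b-b'|>J$. Therefore
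$$\operatorname{Var}Z\lesssim1+J\sum_b|B_b|(1+\mathbb EZ_b).$$

To bound $\mathbb EZ_b$, let $S'$ be zero on blocks $b-J,\dots,b$ and equal to $S$ elsewhere. This change never increases a holding cost. Outside an event of probability $8T^{-25}$, it eliminates holding costs in $B_b$ and leaves all costs after block $b+J$ unchanged. The expected backlog cost of $S'$ in blocks $b-J,\dots,b+J$ is at most their mean demand, which is $O(J)$.

Since $V_1^{S'}(0)\ge V_1^*(0)$, the expected holding cost of $S$ in $B_b$ is at most $\Delta(S)+O(J)$. Its expected backlog cost there is at most $3$. Thus $\mathbb EZ_b\le\Delta(S)+O(J)$. ∎

**Proof of Lemma 6.** For $\alpha\in(0,\pi/2)$ and $|\omega|\le1$,
$$\cos\alpha+i\omega\sin\alpha=\sum_{k\in\mathbb Z}(-1)^k\pi_k(\alpha)e^{i\omega(\alpha+k\pi)},\qquad\pi_k(\alpha)=\frac{\sin^2\alpha}{(\alpha+k\pi)^2}.\tag{9}$$
Indeed, $e^{-i\omega\alpha}(\cos\alpha+i\omega\sin\alpha)$ equals $1$ at $\omega=\pm1$. Direct integration shows that its Fourier coefficients on $[-1,1]$ are $(-1)^k\pi_k(\alpha)$, and these are summable. Setting $\omega=1$ gives $\sum_k\pi_k(\alpha)=1$.

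For each $j$, put $\alpha_j=\arctan(|X^j|_\Omega/n)$ and draw $k_j$ with probabilities $\pi_k(\alpha_j)$. Draw independent $\zeta_r$ with density proportional to $(\sin(z/4)/z)^4$. This law has a finite first moment, and its characteristic function $\varphi$ vanishes outside $[-1,1]$. Set
$$\Upsilon=\prod_j\frac{(-1)^{k_j}}{\cos\alpha_j},\qquad\Xi=\sum_j(\alpha_j+k_j\pi)\frac{X^j}{|X^j|_\Omega}+\Big(\frac{\zeta_r}{\Omega_r}\Big)_r.$$
A sample $X^j=0$ contributes factor one and shift zero. Then $\mathbb E\Upsilon^2=(1+\mathbb E|X|_\Omega^2/n^2)^n$, which proves the second bound.

If $|\omega_r|\le\Omega_r$ for all $r$, then $|\omega\cdot X^j|\le|X^j|_\Omega$. Hence (9) gives
$$\mathbb E[\Upsilon e^{i\omega\cdot\Xi}]=(1+i\omega\cdot\vartheta/n)^n\prod_r\varphi(\omega_r/\Omega_r).$$
For other $\omega$, both sides vanish. By uniqueness of Fourier transforms, the finite signed measure $\mathbb E[\Upsilon\mathbf 1\{\Xi\in\cdot\}]$ depends on the law of $X$ only through $\vartheta$. We may therefore compute the bias as if $X\equiv\vartheta$.

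In that case put $\sigma=|\vartheta|_\Omega/n$, so that $n\sigma^2\le1$. Then $|\Upsilon|=(1+\sigma^2)^{n/2}=1+O(n\sigma^2)$. All $k_j$ vanish except with probability at most $n\sigma^2/3$. When they all vanish, $\Upsilon>0$ and
$$\Xi=\frac{\arctan\sigma}\sigma\,\vartheta+\Big(\frac{\zeta_r}{\Omega_r}\Big)_r,$$
with the ratio read as $1$ at $\sigma=0$. The first term differs from $\vartheta$ in coordinate $r$ by at most $|\vartheta_r|\sigma^2\le1/\Omega_r$. The bias bound follows. ∎

**Proof of Proposition 7.** Let $\mathcal E$ be the event that
$$\max_t\|\tilde F_t-F_t\|_\infty\le\gamma,\qquad\text{and}\qquad\|\tilde u_{e+1}^+\|_\infty\le H+1\ \text{ for every short }b.$$
The first condition fails with probability at most $2/T$ by Theorem 13.

For the second, Lemma 1(b) gives $\tilde u_{e+1}\le H+T\tilde q$. Here $\tilde q$ is the empirical probability that a unit started at $(e+1,1)$ is alive in a period after $W_b$. By (2) and (5), $\mathbb E\tilde q\le4T^{-25}$. Markov's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-3/T$. Fix a pilot in $\mathcal E$.

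*Step 1: localization.* Define $\bar u_{e+1}=\tilde u_{e+1}$ and $\bar u_s=g_s+P_s\bar u_{s+1}^+$ on $W_b^-$. Then $\|\bar u_s\|_\infty\le2H+1$. For nonnegative nondecreasing $f$, integrating over level sets gives $\|(\tilde P_s-P_s)f\|_\infty\le\gamma\|f\|_\infty$. Comparing the recursions yields
$$\|\bar u_s-\tilde u_s\|_\infty\le H(2H+3)\gamma\le\beta,\qquad\|u_s-\tilde u_s\|_\infty\le3T^2\gamma.$$
By (2), $\|\bar u_t-u_t\|_\infty\le12T^{-23}\gamma$ for $t\in B_b$. We may thus prove (a) with $\bar u$ in place of $u$ in $\Delta_b$. Call the resulting quantity $\bar\Delta_b$.

We have $\bar u_s<0$ below $a_s$, and $\bar u_s\ge-2\beta$ on $[a_s,1]$. On $I_s$ we have $\bar u_s\le\kappa/2$, so $I_s\subseteq K_s$.

The integrand $\psi_t^{\tilde S}(y,\bar u_t(y))$ vanishes outside $I_t$. It is at most $\beta$, because $\psi_t^{\tilde S}(y,\tilde u_t(y))=0$. Hence $\bar\Delta_b\le12\beta/\kappa$, and the truncation in $f_b$ cannot increase the error.

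Let $w_s(y)=\mathbb EG_s(y)$ and $o_s=\bar u_s-w_s$. Then $o_e=0$, and for $s<e$,
$$o_s=P_s\big[\mathbf 1_{[a_{s+1},1]}(o_{s+1}+\bar u_{s+1}^-)\big]=P_s\big[\mathbf 1_{[a_{s+1},1]}\max\{o_{s+1},w_{s+1}^-\}\big].\tag{10}$$
The first form gives $0\le o_s\le2\beta\,\mathbb E\nu\lesssim\beta$, and the second form uses $o_{s+1}\ge0$. Consequently,
$$|w_s-\tilde u_s|\lesssim\beta,\qquad w_s\ge-C\beta\ \text{ on }[a_s,1],\qquad w_s\ge\kappa/8\ \text{ on }[a_s,1]\setminus I_s.\tag{11}$$

*Step 2: the companions remove almost all noise.* Fix $y\in I_s$ and write $\Phi=\Phi_s(y;\theta^*)$. The event $\{r\in\mathcal R\}$ depends only on demands before $r$. Thus $\mathbb E\Phi=w_s(y)$.

While a companion is active, the main unit lies at or above it and is also active. Its cost $\xi_r$ and its terminal term are then at least the companion's. The companions' active periods form consecutive disjoint intervals. Therefore
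$$\Phi=\sum_{r\in\mathcal R}\theta_r^*+\varrho_1+\varrho_2,\qquad0\le\varrho_1\lesssim H.$$
Here $\varrho_2=0$ unless launching ends at some $r\le e$ with the main unit active and $Y_r\notin I_r$. On that event, which we call a *cut*, $\varrho_2=G_r(Y_r)$.

By the Markov property and (11), $\mathbb E\varrho_2\ge(\kappa/8)\mathbb P(\text{cut})$. Also $|\mathcal R|\le\nu$ and $-C\beta\le\theta_r^*\le1$. Taking expectations gives
$$\mathbb E\sum_{r\in\mathcal R}|\theta_r^*|+\mathbb E\varrho_1+\mathbb P(\text{cut})\lesssim w_s^+(y)+\beta.$$
Each of the three parts of $\Phi$ is $O(H)$ in absolute value. Hence $\mathbb E\Phi^2\lesssim H^2(w_s^+(y)+\beta)$.

Put $\eta=H\sqrt{\beta/n}$, and evaluate all hatted quantities at $\theta^*$.

- If $w_s(y)\le\beta$, then $\mathbb E|\hat w_s-w_s|\lesssim\eta$.
- If $w_s(y)>\beta$, then $\mathbb E\hat w_s^-\le\operatorname{Var}(\hat w_s)/(4w_s)\lesssim H^2/n\le\eta$.

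In both cases, $\mathbb E|\hat w_s^--w_s^-|\lesssim\eta$.

*Step 3: part (a).* Compare (4) with (10). By (11), the indicator $\mathbf 1_{I_{s+1}}$ may be inserted in front of $w_{s+1}^-$ in (10). The true integrand is $O(\beta)$, and $\hat P_s$ is independent of the model data after period $s$. Thus
$$\sup_y\mathbb E|\hat o_s-o_s|\le\sup_y\mathbb E|\hat o_{s+1}-o_{s+1}|+C\eta+C\beta/\sqrt n.$$
It follows that $\sup_y\mathbb E|\hat o_s-o_s|\lesssim H\eta$.

Now take $y\in I_t$. If $y<\tilde S_t$, then $w_t\le\bar u_t\le\beta$, so the first case of Step 2 applies. If $y\ge\tilde S_t$, use the identity $(w+o)^-=(w^--o)^+$ for $o\ge0$. Either way, the $\psi$ term has expected error $O(H\eta)$.

Replacing $\lambda_t^{\tilde S}$ by $\hat\lambda_t$ adds at most $\beta/\sqrt n$. Since $\sum_{t\in B_b}|I_t|\lesssim1$,
$$\mathbb E|f_b(\theta^*)-\bar\Delta_b|\lesssim H^2\sqrt{\beta/n}\le T^{-1/5}n^{-1/2}.$$

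*Step 4: part (b).* Let $\hat q_{s,r}(z)$ be the fraction of model trajectories with $r\in\mathcal R$ for the main unit $(s,z)$. This is the coefficient of $\theta_r$ in $\hat w_s(z;\theta)$. By (4), we may take
$$\Lambda_r=\sum_{t\in B_b}\int_{I_t}\sum_{s=t}^r\hat P_{t,s}\big[\mathbf 1_{I_s}\hat q_{s,r}\big](y)\,dy.$$
The kernel $\hat P_{t,s}$ is independent of $\hat q_{s,r}$, and $\mathbb E\hat q_{s,r}\le P_{s,r}\mathbf 1_{K_r}$. Summed over $r\in B_{b+k}$, the expected integrand is therefore at most
$$\mathbb E\big[\nu^2\mathbf 1\{\text{the unit }(t,y)\text{ is alive in }B_{b+k}\}\big].$$
This is $O(e^{-k/8})$ by Cauchy–Schwarz, Lemma 1(c) and (2).

*Step 5: part (c).* For $r\in\mathcal C$, let $\tau_r$ be the lifetime of the unit $(r,a_r)$, counted up to period $e$. Since $\bar u_r(a_r)\le1$, the truncated form of Lemma 1(d) gives $\mathbb E\tau_r\lesssim1$. We claim
$$\Big\|\sum_{r\in\mathcal C\cap B_j}\tau_r\Big\|_2\lesssim\Gamma_j.\tag{12}$$

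Fix $i\ge0$ and put $m=|B_j\cup\dots\cup B_{j+i}|$. Truncate the lifetimes at the end of $B_{j+i}$, calling them $\tau_r'$, and let $\Sigma_i$ be their sum over $\mathcal C\cap B_j$. For $r\le r'$ in that set,
$$\tau_r'\le\min\{\tau_r',r'-r\}+m\mathbf 1\{\tau_r'>r'-r\}.$$
The right side depends only on $D_r,\dots,D_{r'-1}$. Its expectation, summed over $r'$, is $O(m)$.

For $r_1\le r_2\le r_3\le r_4$, apply this bound to the three consecutive pairs. The three resulting factors and $\tau'_{r_4}$ are independent. Summing over $r_4,r_3,r_2,r_1$ in that order gives $\mathbb E\Sigma_i^4\lesssim m^4$.

The sum in (12) is at most $\sum_i\Sigma_i\mathbf 1\{\text{one of these units is alive in }B_{j+i}\}$. Hölder's inequality and (2) now give (12).

Next, $|X_r|\le2\tau_r+(H+1)\mathbf 1\{e<T,\ Y_{e+1}\ge0\}$. By (12) and (2),
$$\big\||X|_\Omega\big\|_2\lesssim c_0\sqrt{n\log T}\sum_{k=0}^Je^{-k/16}\big(1+H^2e^{-(J-k)/8}\big)\lesssim c_0\sqrt{n\log T}.$$
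A small enough $c_0$ gives the first claim. By (11), $|\mathbb EX_r|\lesssim\beta$. Hence $|\mathbb EX|_\Omega^2/n\lesssim H^2\beta^2\log T=o(T^{-0.9})$, which gives the second. ∎

**Proof of Theorem 8.** For the analysis, extend every third batch to $2^Ln$ samples, independently of the coins. Given these samples, the bracketed sum in Algorithm 1 has mean $\sum_b\tilde A_{b,L}$. By Lemma 4 and Cauchy–Schwarz,
$$\Big\|\sum_b(\tilde A_{b,L}-A_b)\Big\|_2\lesssim\sum_b\sqrt{\frac{m_b}{Tn}}\lesssim\sqrt{\frac{JT}n}.$$

Each period lies in at most $2J+1$ windows, and $m_b>|Q(b)|/4$. So at most $4(2J+1)$ blocks share one $Q(b)$. The expected conditional variance of the bracketed sum is at most
$$\sum_{l,Q}2^l\,\mathbb E\Big[\sum_{b:Q(b)=Q}(\tilde A_{b,l}-\tilde A_{b,l-1})\Big]^2\lesssim\sum_l2^lJ\sum_b\frac{m_b}{2^ln}\lesssim\frac{LJ^2T}n.$$

The term $\sum_tp_t\tilde\mu_t$ is unbiased, with variance at most $T/n$. By (3),
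$$\Big\|\int_0^x(\tilde u_1^+-u_1^+)\Big\|_2\lesssim\frac{xT}{\sqrt{n_x}}.\tag{13}$$
In view of (1), the mean squared error is $O(T\log^3T/n+x^2T^2/n_x)$. Choose
$$n=\lceil CT\varepsilon^{-2}\log^3T\rceil,\qquad n_x=T+\lceil Cx^2T^2\varepsilon^{-2}\rceil.$$
Then the error exceeds $\varepsilon$ with probability at most $0.05$.

Each period belongs to at most $2(L+1)$ intervals, so $\mathbb E2^{l_t}\le1+2L(L+1)$. The third batches therefore have expected total size $O(TnL^2)$. If the coins call for more than $100$ times this expectation, request no samples and return zero. By Markov's inequality this adds at most $0.01$ to the failure probability. An unbalanced partition adds $o(1)$. ∎

**Proof of Theorem 9.** By Lemma 1,
$$V_1^*(x)=V_1^{\tilde S}(0)-\sum_b\Delta_b+\int_0^xu_1^+.$$
The last term is estimated with expected error $O(xT/\sqrt n)$, as in (13). Put $\epsilon_*=T/\sqrt{n\log T}$. We show that each remaining error has expected absolute value $O(\epsilon_*)$ on $\mathcal E$.

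*Simulation.* Lemma 4 and $n\ge T$ give $\mathbb E\Delta(\tilde S)\lesssim\sum_b\sqrt{m_b/n}\lesssim\sqrt{JT}$. By Lemma 5,
$$\mathbb E|\bar Z-V_1^{\tilde S}(0)|\lesssim(JT)^{3/4}/\sqrt n\lesssim\epsilon_*.$$

*Blocks that are not short.* By Lemma 4, their expected total gap is at most
$$C\sum_{b:m_b>H}\sqrt{m_b/n}\lesssim JT/\sqrt{Hn}\lesssim\epsilon_*.$$

*Model error.* By Proposition 7(a), $\sum_{b\text{ short}}\mathbb E|f_b(\theta^*)-\Delta_b|\lesssim T^{4/5}/\sqrt n\lesssim\epsilon_*$.

*Bias of the correction.* Condition on the pilot and model batches. Apply Lemma 6 to $f_b(\theta^0+\cdot)$ with $R=12\beta/\kappa$, and then average over the model batch. By Proposition 7(b,c), the total absolute bias is at most
$$C\sum_{b\text{ short}}\Big[\sum_{k\ge0:\,b+k\le M}\frac{e^{-k/16}\Gamma_{b+k}}{\sqrt{n\log T}}+\beta T^{-0.9}\Big]\lesssim\epsilon_*,$$
because $\sum_j\Gamma_j\lesssim T$.

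*Variance of the correction.* Under the same conditioning, each correction has second moment $O(\beta^2T^{1/4})=O(T^{0.3}/n)$. The correction for $b$ uses only demands in $W_b^-$ and its own randomness. Corrections more than $J$ blocks apart are therefore independent. Their sum has variance $O(JT^{1.3}/n)=O(\epsilon_*^2)$.

Markov's inequality, Lemma 3 and $\mathbb P(\mathcal E)\ge1-3/T$ give the error bound. For the budget, take $n=\lceil C(x^2+1/\log T)T^2\varepsilon^{-2}\rceil\ge T$. ∎

**Proof of Corollary 10.** Estimate $V_1^*(0)$ within $\varepsilon/8$ by Theorem 8. Simulate $S$ on $\lceil CT\varepsilon^{-2}\log^2T\rceil$ fresh trajectories. By Lemma 5, their average cost is within $(\varepsilon/8)\sqrt{1+\Delta(S)}$ of $V_1^S(0)$ with probability at least $0.9$.

With probability at least $0.8$, the difference of the two estimates is thus within $(\varepsilon/4)\sqrt{1+\Delta(S)}$ of $\Delta(S)$. On this event it is below $3\varepsilon/2$ if $\Delta(S)\le\varepsilon$, and above $3\varepsilon/2$ if $\Delta(S)\ge2\varepsilon$. ∎

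## Appendix C. Auxiliary Results

**Theorem 12** (Lepski et al., 1999; Cai and Low, 2011, Lemma 1, with Bernstein's bound on the polynomial approximation of $|z|$). *There is a universal $c>0$ with the following property. For every even $k\ge2$, there are probability measures $\Pi_0,\Pi_1$ on $[-1,1]$ whose moments agree up to order $k$ and that satisfy $\int|z|\,d\Pi_1-\int|z|\,d\Pi_0\ge c/k$.*

**Theorem 13** (Dvoretzky–Kiefer–Wolfowitz inequality; Massart, 1990). *If $\tilde F$ is the empirical distribution function of $n$ independent samples from $F$, then $\mathbb P(\|\tilde F-F\|_\infty>\gamma)\le2e^{-2n\gamma^2}$ for every $\gamma>0$.*
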